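\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{bm}
\usepackage{enumerate}

\title{Limits of interval implementation for log-Chebyshev solutions of multicriteria problems of pairwise comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of rating alternatives by log-Chebyshev approximation of pairwise comparison matrices when the judgments are only known to lie in intervals. The task is to find the range of the ratio of two ratings over all admissible reciprocal matrices. For exact judgments, Krivulin gave polynomial solutions under three principles of optimality, and proposed to develop their interval and fuzzy implementations. We show how far this proposal can be carried out. Under lexicographic ordering, lexicographic max-ordering, and every other principle that selects Pareto-optimal vectors by their errors, it is NP-hard to distinguish a one-point range from a range that fills the whole a priori interval. This holds with two criteria, one constraint and the scale $\{1/2,1,2\}$. For max-ordering we find a sharp threshold. On any fixed finite rational scale, the ends of the range are computable in polynomial time if the logarithmic radius of the intervals does not exceed the least attainable logarithmic error. If the radius may be $1+\delta$ times this error, where $\delta>0$ is fixed, the problem is NP-hard for one criterion and a scale of five values. Finally, even below the threshold, it is NP-hard to decide whether one alternative can outrank another in the best or in the worst differentiating solution.
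\end{abstract}

\section{Introduction}

Ratings of alternatives are often derived from matrices of pairwise comparisons, one matrix for each criterion. The log-Chebyshev approach chooses the ratings that minimize the largest logarithmic deviation from each matrix. It leads to problems of tropical optimization, whose complete solutions are generated by Kleene star matrices \cite{KS2019,K2024,K2026}. In \cite{K2024}, Krivulin treats $n$ alternatives and $m$ criteria with bounds on the ratios of ratings. He finds all max-ordering, lexicographic ordering and lexicographic max-ordering solutions in $O(mn^{2}+n^{5})$, $O(mn^{5})$ and $O(m^{2}n^{5})$ operations respectively, and represents each solution set by its best and worst differentiating vectors.

Judgments are rarely exact, and it is common to replace them by intervals or fuzzy numbers \cite{SV1987,Krejci2018}. Accordingly, \cite{K2024} ends by proposing interval and fuzzy implementations of its solutions. We understand such an implementation in the sense of the extension principle with reciprocity preserved \cite{Krejci2018}: it should report the values that a ratio of ratings can take when the reciprocal matrices vary within the intervals. For the geometric mean method with fixed weights of criteria this is immediate, because the ratio is a monomial in the judgments.

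There is reason to expect an easy answer in the tropical case too. Litvinov and Sobolevski\u{\i} \cite{LS2001} showed that interval Bellman equations, and with them interval Kleene stars, are solved exactly in polynomial time. Their argument uses monotonicity. In \cite{K2024}, however, the star is applied to matrices divided by optimal errors that themselves depend on the data, and monotonicity is lost.

The closest earlier results do not settle the question. Cechl\'arov\'a \cite{C2005} tests whether a given vector is an eigenvector of some member of an interval max-plus matrix. Hlad\'ik and \v{C}ern\'y \cite{HC2020} study the consistency of interval comparison matrices. Garajov\'a and Hlad\'ik \cite{GH2019} prove that the interval hull of the optimal solutions of a linear program with an interval right-hand side is NP-hard to compute. Their theorem concerns general linear programs, and does not imply hardness for the special programs that arise here.

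In this paper, we prove three lower bounds and give an algorithm that delimits them. We call a problem \emph{narrow} if the logarithmic radius of its intervals is at most the least logarithmic max-ordering error that the intervals allow.
\begin{enumerate}[(i)]
\item
Neither lexicographic solution has a polynomial interval implementation unless $\mathrm{P}=\mathrm{NP}$, even for narrow problems with two criteria and one constraint, and even if the width of the range may be overestimated by an arbitrary factor. The same is true for every principle that selects Pareto-optimal vectors by their errors (Theorem~\ref{T-Pareto}).
\item
For the best and worst differentiating solutions, the possible order of two alternatives is NP-hard to determine, even for narrow problems with one criterion (Theorem~\ref{T-BW}).
\item
For the set of all max-ordering solutions, the ends of the range are computable in polynomial time for narrow problems on a fixed finite rational scale, with any number of criteria and constraints (Theorem~\ref{T-Algorithm}). Relaxing narrowness by any fixed factor $1+\delta$ makes the problem NP-hard (Theorem~\ref{T-Wide}).
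\end{enumerate}
All hard instances use only the values $1/8,1/4,\ldots,4,8$, which belong to the usual Saaty scale.

Several ideas in the proofs come from other areas. We encode formulas by paths with forbidden pairs, as in \cite{GMO1976}. That interval path lengths can cause hardness is known from the work of Chanas and Zieli\'nski \cite{CZ2002} on possibly critical activities in project networks. The use of reciprocity in Theorem~\ref{T-Wide} was suggested by the NP-completeness of finding negative cycles in mixed graphs, due to Arkin and Papadimitriou \cite{AP1985}. The labeled walks of Section~\ref{S-Narrow} are akin to runs with a weak energy bound \cite{BFLMS2008}.

Section~\ref{S-Problem} formulates the interval problems, and Section~\ref{S-Prelim} collects the tools. The lower bounds are proved in Section~\ref{S-Lower}, and the algorithm is derived in Section~\ref{S-Narrow}. An example follows in Section~\ref{S-Example}, and final remarks in Section~\ref{S-Conclusion}.

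\section{Interval Pairwise Comparison Problems}
\label{S-Problem}

\subsection{Log-Chebyshev Approximation and Principles of Optimality}

Let $\bm{C}_{l}=(c_{ij}^{(l)})$, $l=1,\ldots,m$, be positive matrices of order $n\geq2$ with $c_{ji}^{(l)}=1/c_{ij}^{(l)}$, and let $\bm{B}=(b_{ij})$ be a nonnegative matrix. A positive vector of ratings $\bm{x}$ is feasible if $b_{ij}x_{j}\leq x_{i}$ for all $i,j$. We assume that feasible vectors exist.

We take logarithms to base $2$ and put $y_{i}=\log x_{i}$, $a_{ij}^{l}=\log c_{ij}^{(l)}$, and $\beta_{ij}=\log b_{ij}$ for $b_{ij}>0$. We refer to both $\bm{x}$ and $\bm{y}$ as the vector of ratings. The error under criterion $l$ is
\begin{equation*}
f_{l}(\bm{y})
=
\max_{i\ne j}|a_{ij}^{l}-(y_{i}-y_{j})|
=
\max_{i\ne j}(a_{ij}^{l}+y_{j}-y_{i}).
\end{equation*}

The \emph{max-ordering} solutions minimize $\max_{l}f_{l}$ over the feasible vectors, and we call the minimum the \emph{optimal error}. The \emph{lexicographic ordering} solutions minimize $(f_{1},\ldots,f_{m})$ lexicographically. The \emph{lexicographic max-ordering} solutions do the same with the errors sorted in nonincreasing order. For $m=1$, the three principles coincide.

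A feasible vector is Pareto-optimal if no feasible vector has one error smaller and no error larger. By a \emph{Pareto principle} we mean a rule that assigns to each problem a nonempty set of Pareto-optimal vectors which contains, along with any vector, all feasible vectors with the same errors. Both lexicographic principles are of this kind \cite{E2005}. So are the minimization of a sum of errors with positive weights, and the rule that returns all Pareto-optimal vectors. Max-ordering is not a Pareto principle for $m\geq2$.

Suppose that the solutions are normalized by $\max_{i}x_{i}=1$. Following \cite{K2024}, a \emph{best differentiating} solution is a componentwise minimal solution among those that maximize $\max_{i}x_{i}/\min_{i}x_{i}$. The \emph{worst differentiating} solution is the maximal one among those that minimize this ratio. In particular, if there is a least normalized solution, it is the unique best solution, and the greatest normalized solution is the worst.

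\subsection{Interval Judgments and Ranges of Ratings}

An interval problem specifies the matrix $\bm{B}$ and, for $i\ne j$, intervals $[\underline{a}_{ij}^{l},\overline{a}_{ij}^{l}]$ with $\underline{a}_{ji}^{l}=-\overline{a}_{ij}^{l}$. A \emph{realization} is a choice of real numbers $a_{ij}^{l}$ in these intervals such that $a_{ji}^{l}=-a_{ij}^{l}$. The problem is \emph{on the scale} $S$ if $S$ contains the nonzero entries of $\bm{B}$ and the ends of the corresponding intervals for $c_{ij}^{(l)}$.

Given a principle of optimality and two alternatives $p$ and $q$, we define the \emph{range}
\begin{equation*}
R_{pq}
=
\{x_{p}/x_{q}:\ \bm{x}\ \text{is a solution for some realization}\}.
\end{equation*}
Intervals are fuzzy numbers with membership values $0$ and $1$. Lower bounds for finding $R_{pq}$ therefore also apply to fuzzy implementations based on the extension principle.

We describe an interval problem by two parameters. Its \emph{radius} is
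\begin{equation*}
r=\max_{l}\max_{i\ne j}(\overline{a}_{ij}^{l}-\underline{a}_{ij}^{l})/2,
\end{equation*}
and $t_{0}$ is the least optimal error over all realizations. The problem is \emph{narrow} if $r\leq t_{0}$.

This condition is easy to check. Put $\underline{a}_{ij}=\max_{l}\underline{a}_{ij}^{l}$ and $\overline{a}_{ij}=\max_{l}\overline{a}_{ij}^{l}$. For any $\bm{y}$ and any realization, we have
\begin{equation}
\max_{l}f_{l}(\bm{y})
\geq
\max\Big\{0,\ \max_{i\ne j}(\underline{a}_{ij}+y_{j}-y_{i})\Big\}.
\label{E-nearest}
\end{equation}
Equality holds for the \emph{nearest} realization, in which each $a_{ij}^{l}$ is the point of its interval closest to $y_{i}-y_{j}$. Thus $t_{0}$ is the minimum of the right-hand side over feasible $\bm{y}$. Equivalently, $2^{t_{0}}$ is the minimum of $\max_{i,j}2^{\underline{a}_{ij}}x_{j}/x_{i}$ over feasible $\bm{x}$, where $\underline{a}_{ii}=0$. This minimum is computed in $O(n^{5})$ operations in \cite[Section~5.1]{K2024}.

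Narrow problems can have considerable uncertainty. The vacation plan problem solved in \cite{K2024} has optimal error $\log\theta$, where $\theta=3\cdot14^{1/3}$. If each of its judgments about the alternatives may be wrong by a factor $\kappa$ in either direction, the problem remains narrow for all $\kappa\leq\theta^{1/2}\approx2.69$.

\section{Preliminary Definitions, Notation and Results}
\label{S-Prelim}

\subsection{Tight Cycles}

We regard the alternatives as vertices of a digraph. For each $i\ne j$ there is a \emph{comparison arc} $(i,j)$ of every color $l=1,\ldots,m$, and there is a \emph{constraint arc} $(i,j)$ if $b_{ij}>0$. Paths and cycles are directed and do not repeat vertices, whereas walks may.

Fix a realization, a feasible vector $\bm{y}$ and numbers $t_{l}\geq f_{l}(\bm{y})$. Comparison arcs and constraint arcs respectively satisfy
\begin{equation}
a_{ij}^{l}+y_{j}-y_{i}\leq t_{l},
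\qquad
\beta_{ij}+y_{j}-y_{i}\leq0.
\label{E-arcs}
\end{equation}
An arc is \emph{tight} if its inequality is an equality, and a cycle is tight if all its arcs are. We need the following form of complementary slackness.

\begin{lemma}
\label{L-tight}
The following statements hold.
\begin{enumerate}[(i)]
\item
Let $t_{1}=\cdots=t_{m}=t$. Then $t$ is the optimal error if and only if some tight cycle contains a comparison arc.
\item
Let $\bm{y}$ be Pareto-optimal and $t_{l}=f_{l}(\bm{y})$ for all $l$. Then every color occurs on some tight cycle.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z_{i}$ be the number of vertices reachable from $i$ along tight arcs, including $i$. For a tight arc $(i,j)$ we have $z_{j}\leq z_{i}$, with equality only if the arc lies on a tight cycle. For small $\varepsilon>0$, the vector $\bm{y}+\varepsilon\bm{z}$ therefore satisfies \eqref{E-arcs}, and does so strictly on all arcs that lie on no tight cycle. If color $l$ occurs on no tight cycle, then $f_{l}(\bm{y}+\varepsilon\bm{z})<t_{l}$. This proves (ii) and the necessity in (i).

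Conversely, let a tight cycle have $s\geq1$ comparison arcs. The numbers $a_{ij}^{l}$ and $\beta_{ij}$ on it add up to $st$. Summing \eqref{E-arcs} along this cycle for any feasible vector with largest error $t'$ gives $st\leq st'$.
\end{proof}

\subsection{Potentials}

Suppose that the arcs $e$ of the digraph have lengths $u_{e}$, and no cycle has negative length. Let $d(i,j)$ be the length of a shortest path from $i$ to $j$, with $d(i,i)=0$. A vector $\bm{y}$ is a \emph{potential} if $y_{j}-y_{i}\leq u_{e}$ for every arc $e=(i,j)$. We use three standard facts, which express the properties of the Kleene star in additive form. Every potential satisfies $y_{j}-y_{i}\leq d(i,j)$. The vectors $d(o,\cdot)$ and $-d(\cdot,o)$ are potentials for each vertex $o$. The componentwise minimum of potentials is a potential.

In the lower bounds, we fix a number $M$ and call $w_{ij}^{l}=M-a_{ij}^{l}$ the \emph{weight} of a comparison arc. With $\tau_{l}=t_{l}-M$, its inequality in \eqref{E-arcs} becomes
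\begin{equation}
y_{j}-y_{i}\leq w_{ij}^{l}+\tau_{l}.
\label{E-weights}
\end{equation}
We write $w(\gamma)$ for the weight and $|\gamma|$ for the number of arcs of a path or cycle $\gamma$.

Suppose that there is one criterion and no constraints, and that $M+\tau$ is the optimal error. Then the solutions are exactly the potentials for the lengths $w_{ij}+\tau$. Summation along cycles and Lemma~\ref{L-tight} give
\begin{equation}
\tau=-\min_{\gamma}w(\gamma)/|\gamma|,
\label{E-mean}
\end{equation}
where the minimum is over all cycles. A cycle that attains it is tight for every solution.

\subsection{Encoding of Formulas}
\label{S-Encoding}

When we say that it is NP-hard to distinguish (a) from (b), we mean that a polynomial-time construction maps satisfiable 3-CNF formulas to problems with property (a), and unsatisfiable formulas to problems with property (b). By adding unused variables and repeating clauses, we may assume that the formula $\Phi$ has $k\geq2$ variables and $k$ clauses.

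A \emph{chain} consists of hub vertices $v_{0},\ldots,v_{k}$ and, for each $s=1,\ldots,k$, a set of option vertices, each with an arc from $v_{s-1}$ and an arc to $v_{s}$. A \emph{route} goes from $v_{0}$ to $v_{k}$ through one option at every stage, and so has $2k$ arcs. Identifying $v_{0}$ with $v_{k}$ turns the chain into a \emph{ring}, and we call the identified vertex its \emph{base}. The cycles of a ring are its routes, and a path in a ring has at most $2k$ arcs.

In the chain $V$, the options at stage $s$ are the two literals of variable $s$. In the chain $W$, they are the occurrences of literals in clause $s$. A \emph{conflict arc} leads from each literal in $V$ to each occurrence of its negation in $W$. A route in $V$ is a truth assignment, and a route in $W$ selects a literal from every clause. Hence $\Phi$ is satisfiable if and only if there are \emph{compatible} routes in $V$ and $W$, that is, routes not joined by a conflict arc.

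Let $H$ be a digraph with colored arcs and no pair of opposite arcs, which contains $V$ and $W$ as chains or rings. We associate with it an interval problem whose alternatives are the vertices of $H$. For an arc $(i,j)$ of $H$ with color $l$, we prescribe
\begin{equation*}
a_{ij}^{l}\in[0,1]\quad\text{if the arc lies in $V$ or $W$},
\qquad
a_{ij}^{l}=1\quad\text{otherwise}.
\end{equation*}
The opposite entries are given by reciprocity, and all remaining entries are $0$. This problem is on the scale $\{1/2,1,2\}$ and has $r=1/2$.

We use the weights with $M=1$. The arcs of $V$ and $W$ then have weights in $[0,1]$, and the other arcs of $H$ have weight $0$. A comparison arc that does not belong to $H$ with its color is called \emph{outer}, and has weight at least $1$. The realization \emph{defined by} a pair of routes gives weight $0$ to their arcs, and weight $1$ to the other arcs of $V$ and $W$.

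\section{Lower Bounds for Interval Implementations}
\label{S-Lower}

\subsection{Lexicographic and Other Pareto Principles}

By Lemma~\ref{L-tight}, one tight cycle certifies a max-ordering solution, whereas a Pareto-optimal solution needs every color to occur on a tight cycle. We use one color to choose a truth assignment and the other to check it.

\begin{theorem}
\label{T-Pareto}
Fix any Pareto principle. For narrow problems on the scale $\{1/2,1,2\}$ with two criteria and the single constraint $x_{p}\geq x_{q}$, it is NP-hard to distinguish
\begin{equation*}
\text{\textup{(a)}}\quad R_{pq}=[1,2]
\qquad\text{from}\qquad
\text{\textup{(b)}}\quad R_{pq}=\{1\}.
\end{equation*}
Without the constraint, it is NP-hard to distinguish $[1,2]\subseteq R_{pq}$ from $R_{pq}\subseteq(0,1]$.
\end{theorem}
\begin{proof}
Put $K=8k+1$. The digraph $H$ consists of the rings $V$ and $W$, the conflict arcs, and three paths through new vertices:
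\begin{itemize}
\item
an \emph{entry} of $2k$ arcs from $q$ to the base of $V$;
\item
an \emph{exit} of $2k$ arcs from the base of $W$ to $p$;
\item
a \emph{tail} of $K$ arcs from $q$ to a vertex with no outgoing arcs.
\end{itemize}
The entry, $V$ and the conflict arcs have color $1$. The exit and $W$ have color $2$. The arcs of the tail are present in both colors. The only cycles in $H$ are the routes. No path in $H$ has more than $K$ arcs, since $2k+2k+1+2k+2k=K$ and no arc enters $q$.

Consider the associated interval problem, with or without the constraint. The tail, closed by an outer arc to $q$, is a cycle on which $a_{ij}^{1}$ has mean $K/(K+1)$. Therefore $t_{0}\geq K/(K+1)>r$, and the problem is narrow.

In every realization, the feasible vector $\bm{y}=\bm{0}$ has both errors at most $1$. Hence each Pareto-optimal vector has $f_{l}\leq1$ for some $l$. Since $a_{qp}^{l}=0$, this gives the a priori bound
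\begin{equation}
x_{p}/x_{q}\leq2.
\label{E-apriori}
\end{equation}

Suppose that $\Phi$ is satisfiable. Take the realization defined by compatible routes $\gamma_{1}$ in $V$ and $\gamma_{2}$ in $W$. Both routes have weight $0$, so all vectors have $f_{1}\geq1$ and $f_{2}\geq1$. Let $U$ consist of the vertices of the entry, the tail and $\gamma_{1}$, together with the heads of the conflict arcs that leave $\gamma_{1}$. These heads are not on $\gamma_{2}$, and so every comparison arc that leaves $U$ has weight at least $1$. We also have $q\in U$ and $p\notin U$.

For $\lambda\in[0,1]$, put $y_{i}=0$ on $U$ and $y_{i}=\lambda$ elsewhere. This vector is feasible and satisfies \eqref{E-weights} with $\tau_{1}=\tau_{2}=0$, so it minimizes both errors at once. All Pareto-optimal vectors then have errors $(1,1)$, and every Pareto principle returns all feasible vectors with these errors. Thus $[1,2]\subseteq R_{pq}$. Under the constraint, equality follows from \eqref{E-apriori}.

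Now suppose that some realization has a Pareto-optimal vector $\bm{y}$ with $y_{p}>y_{q}$. We show that $\Phi$ is satisfiable. Put $\tau_{l}=f_{l}(\bm{y})-1$. Sum \eqref{E-weights} in color $l$ along the tail and the arc of weight $1$ from its last vertex to $p$. This gives $0<1+(K+1)\tau_{l}$, that is,
\begin{equation}
\tau_{l}>-1/(K+1),
\qquad
l=1,2.
\label{E-tau}
\end{equation}

The constraint arc, if present, is not tight. A cycle of comparison arcs with $s\geq1$ outer arcs has weight at least $s$ and at most $s(K+1)$ arcs. By \eqref{E-tau}, the right-hand sides of \eqref{E-weights} have a positive sum along such a cycle, so it is not tight either. Thus every tight cycle is a route. Lemma~\ref{L-tight}(ii) provides tight routes $\gamma_{1}$ in $V$ and $\gamma_{2}$ in $W$, for which
\begin{equation*}
w(\gamma_{l})+2k\tau_{l}=0,
\qquad
\tau_{l}\leq0,
\qquad
l=1,2.
\end{equation*}

Assume that a conflict arc joins these routes. We go from $q$ to $p$ along the entry, a part of $\gamma_{1}$, this arc, a part of $\gamma_{2}$, and the exit. Since weights are nonnegative and $\tau_{1},\tau_{2}\leq0$, summation of \eqref{E-weights} yields
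\begin{equation*}
y_{p}-y_{q}
\leq
2k\tau_{1}+w(\gamma_{1})+w(\gamma_{2})+2k\tau_{2}
=0,
\end{equation*}
a contradiction. The routes are therefore compatible.

Consequently, $R_{pq}\subseteq(0,1]$ for unsatisfiable $\Phi$. Under the constraint, this means that $R_{pq}=\{1\}$.
\end{proof}

The interval $[1,2]$ is known without any optimization, from the constraint and \eqref{E-apriori}. Unless $\mathrm{P}=\mathrm{NP}$, every polynomial algorithm that encloses $R_{pq}$ fails to exclude any point of this interval for some problem whose true range is a single point. In particular, it cannot guarantee any finite factor of overestimation of the width.

The construction has $n=O(k)$ alternatives. Under the exponential time hypothesis, 3-SAT has no algorithm subexponential in the number of variables and clauses \cite{IPZ2001}, and then the two cases cannot be separated in time $2^{o(n)}$.

Shorter intervals do not help. Replace $[0,1]$ by $[1-\varepsilon,1]$ on the arcs of $V$ and $W$, where $0<\varepsilon\leq1$. The argument for unsatisfiable formulas is unchanged, and that for satisfiable formulas works with weight $\varepsilon$ off the routes and $\lambda\in[0,\varepsilon]$.

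\subsection{Best and Worst Differentiating Solutions}

One might try to simplify the interval problem by following only the representative vectors of \cite{K2024}. This turns out to be hard for one criterion, and hence under all three principles.

\begin{theorem}
\label{T-BW}
For narrow problems on the scale $\{2^{i}:|i|\leq3\}$ with one criterion and no constraints, it is NP-hard to distinguish the following cases:
\begin{enumerate}[(a)]
\item
the worst differentiating solution has $x_{p}=2x_{q}$ for some realization;
\item
the worst differentiating solution has $x_{p}\leq x_{q}$ for every realization.
\end{enumerate}
The same holds for the best differentiating solution, even if it is unique for every realization.
\end{theorem}
\begin{proof}
Let $H$ consist of the chain $V$, running from a vertex $o$ to $q$, the ring $W$, the conflict arcs, an exit of $4k$ arcs from the base of $W$ to $p$, and a tail of $K=8k+1$ arcs from $o$. All arcs have one color. As before, no path in $H$ has more than $K$ arcs, and the associated problem is narrow.

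For a realization, let $1+\tau$ be the optimal error, and let $d$ be the distance for the lengths $w_{ij}+\tau$. By \eqref{E-mean}, we have $\tau\leq0$. We first examine the difference
\begin{equation*}
D=d(o,p)-d(o,q).
\end{equation*}

If $\Phi$ is satisfiable, the realization defined by compatible routes has $\tau=0$ and $d(o,q)=0$. Its weights are integers, no path of weight $0$ leads from $o$ to $p$, and the arc $(o,p)$ has weight $1$. Hence $D=1$.

Conversely, suppose that $D>0$ for some realization. The number $\sigma=1+(K+1)\tau$ is nonnegative, since it is the length of the tail closed by an outer arc. Any path of $H$ followed by one outer arc has length at least $\sigma$. The path along the tail, an outer arc to the base of $W$, and the exit gives
\begin{equation}
d(o,p)\leq\sigma+4k\tau.
\label{E-dop}
\end{equation}

A path of $H$ that ends at $q$ lies in $V$ and has at most $2k$ arcs. Therefore a path from $o$ to $q$ with $s\geq1$ outer arcs has length at least $s\sigma+2k\tau$, which is at least $d(o,p)$ by \eqref{E-dop}. Since $D>0$, a shortest path from $o$ to $q$ is a route $\gamma_{1}$ in $V$, and
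\begin{equation*}
d(o,q)=w(\gamma_{1})+2k\tau\geq4k\tau.
\end{equation*}

Comparison with \eqref{E-dop} shows that $\sigma>0$. All cycles with outer arcs then have positive length, so a cycle attaining \eqref{E-mean} is a route $\gamma_{2}$ in $W$, with $w(\gamma_{2})=-2k\tau$. A conflict arc from $\gamma_{1}$ to $\gamma_{2}$ would give
\begin{equation*}
d(o,p)\leq w(\gamma_{1})+w(\gamma_{2})+4k\tau=d(o,q).
\end{equation*}
Thus the routes are compatible, and $\Phi$ is satisfiable.

It remains to read $D$ from the differentiating solutions. For $j\ne o$ we have $a_{oj}\in[0,1]$, and the optimal error is at most $1$. Hence all solutions satisfy $-1\leq y_{o}-y_{j}\leq2$.

Add $2$ to each $a_{oj}$ and subtract $2$ from each $a_{jo}$. This adds $2$ to $y_{o}$ in all solutions, and makes $o$ the top alternative in each of them. The normalized solutions are now those with $y_{o}=0$, and the greatest of them has $y_{j}=d(o,j)-2$ for $j\ne o$. It is the worst differentiating solution, and it has $y_{p}-y_{q}=D$.

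For the best solution, we start again from the original problem and negate all $a_{ij}$, which negates all solutions. We then add $3$ to each $a_{oj}$ and subtract $3$ from each $a_{jo}$. Again $o$ is always on top, and there is a least normalized solution, with $y_{j}=-d(o,j)-3$ for $j\ne o$. It is the unique best differentiating solution and has $y_{q}-y_{p}=D$, so we exchange the names of $p$ and $q$.

Both transformations preserve $r$ and $t_{0}$, and produce intervals with integer ends in $[-3,3]$.
\end{proof}

\subsection{Max-Ordering Solution Beyond Narrow Problems}

When $r>t_{0}$, one judgment may be able to make either of the arcs $(i,j)$ and $(j,i)$ tight, while reciprocity prevents it from doing both. This choice is enough to encode a formula.

\begin{theorem}
\label{T-Wide}
Fix $\delta>0$. For problems on the scale $\{1/4,1/2,1,2,4\}$ with one criterion, no constraints and $r\leq(1+\delta)t_{0}$, it is NP-hard to distinguish the following cases:
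\begin{enumerate}[(a)]
\item
for some realization, all solutions have $x_{p}=x_{q}$;
\item
for every realization, all solutions have $x_{p}\geq\sqrt{2}\,x_{q}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix an integer $h\geq\max\{2,1/\delta\}$. The vertices are partitioned into \emph{segments}, which are paths with $h$ edges. On a \emph{one-way} segment we prescribe $a_{ij}=2$ in its direction, and on a \emph{two-way} segment we prescribe $a_{ij}\in[-2,2]$. Ends of different segments are joined by arcs called \emph{links}, with $a_{ij}=1$. Opposite entries are given by reciprocity, and all other entries are $0$.

We take a one-way segment $Q_{s}$ for each clause $s$. For each pair of occurrences of complementary literals, we take a two-way segment and assign one of its directions to each of the two occurrences. Let $N$ be the number of vertices introduced so far. We add one-way segments $P_{1},\ldots,P_{N}$, so that $n=N(h+2)$, and link $P_{1},\ldots,P_{N},Q_{1}$ in series. Let $p$ and $q$ be the first vertices of $P_{1}$ and $Q_{1}$, and put $Q_{k+1}=P_{1}$.

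For each occurrence in clause $s$, we add links to form a \emph{track}. It starts at the last vertex of $Q_{s}$, traverses all two-way segments of the occurrence in the assigned directions, and ends at the first vertex of $Q_{s+1}$. Identical tracks consisting of one link are merged. Two tracks share at most one two-way segment, and so no two links are opposite. The interval problem is thus well defined.

The segment $P_{1}$, closed by an arc with $a_{ij}=0$, shows that $t_{0}\geq2h/(h+1)$. Hence $r\leq2\leq(1+\delta)t_{0}$.

We use the weights with $M=2$. The forward arcs of one-way segments and all arcs of two-way segments are called segment arcs. They have nonnegative weights, links have weight $1$, and all other arcs, called outer, have weight at least $2$. Define the excess of a cycle by
\begin{equation*}
E(\gamma)=(h+1)w(\gamma)-|\gamma|.
\end{equation*}
Call a cycle \emph{alternating} if it alternates between links and complete traversals of segments by segment arcs. We claim that, in any realization, $E(\gamma)\geq0$ for all cycles, and $E(\gamma)\geq h$ for cycles that are not alternating.

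A cycle with two arcs has weight $4$ by reciprocity, and the claim holds for it. A longer cycle cannot consist of segment arcs alone. It splits into blocks, each made of at most $h$ segment arcs followed by a link or an outer arc. A block contributes at least $0$ to the excess in the first case, and at least $h+1$ in the second. If there are no outer arcs, then every block has either $0$ or $h$ segment arcs, because links join only ends of segments. A block without segment arcs contributes $h$. This proves the claim.

An alternating cycle that enters a two-way segment on some track leaves it on the same track. Such a cycle therefore runs through $P_{1},\ldots,P_{N}$, through all $Q_{s}$, and along one track for every clause. It repeats no vertex exactly when no two of the chosen occurrences are complementary. So an alternating cycle exists if and only if $\Phi$ is satisfiable.

The path from $p$ to $q$ through $P_{1},\ldots,P_{N}$ has $N(h+1)$ arcs and weight $N$. By \eqref{E-weights} and \eqref{E-mean}, every solution satisfies
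\begin{equation}
y_{q}-y_{p}
\leq
N+N(h+1)\tau
=
-N\min_{\gamma}E(\gamma)/|\gamma|.
\label{E-main-path}
\end{equation}

If $\Phi$ is unsatisfiable, the right-hand side is at most $-Nh/n=-h/(h+2)\leq-1/2$, which gives (b). If $\Phi$ is satisfiable, take an alternating cycle and a realization in which its segment arcs have weight $0$. This cycle has excess $0$, so it attains \eqref{E-mean} and is tight for every solution. It contains the above path, and thus \eqref{E-main-path} becomes the equality $y_{q}-y_{p}=0$. This gives (a).
\end{proof}

Both cases of the theorem concern all solutions of a realization. The lower bound therefore applies to every method that returns one or more log-Chebyshev solutions, however they are selected.

\section{Max-Ordering Solution of Narrow Problems}
\label{S-Narrow}

We now show that, unless $\mathrm{P}=\mathrm{NP}$, Theorem~\ref{T-Wide} does not extend to $\delta=0$, and Theorem~\ref{T-Pareto} does not extend to max-ordering.

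\subsection{Description of Possible Solutions}

We merge the $m$ comparison arcs $(i,j)$ into one. Given $t\geq t_{0}$, we assign to each arc $e=(i,j)$ two numbers $\ell_{e}\leq u_{e}$ as follows:
\begin{align*}
&\ell_{e}=t-\overline{a}_{ij},\quad u_{e}=t-\underline{a}_{ij}
&&\text{for a comparison arc},
\\
&\ell_{e}=u_{e}=-\beta_{ij}
&&\text{for a constraint arc}.
\end{align*}
Potentials and distances refer to the lengths $u_{e}$. Since $t\geq t_{0}$, a potential exists, and there are no negative cycles. An arc $e=(i,j)$ is \emph{active} for $\bm{y}$ if $y_{j}-y_{i}\geq\ell_{e}$. We call a potential \emph{admissible} if some cycle of active arcs contains a comparison arc.

\begin{lemma}
\label{L-possible}
Let the problem be narrow and $t\geq t_{0}$. A vector $\bm{y}$ is a max-ordering solution of some realization with optimal error $t$ if and only if it is an admissible potential.
\end{lemma}
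\begin{proof}
Such a solution is a potential, and its tight arcs are active. Necessity thus follows from Lemma~\ref{L-tight}(i).

Let $\bm{y}$ be an admissible potential. It is feasible, and by \eqref{E-nearest} its errors in the nearest realization are at most $t$. If $t=t_{0}$, there is nothing more to prove.

Let $t>t_{0}$. For each comparison arc $(i,j)$ of the active cycle, choose $l$ with $\overline{a}_{ij}^{l}=\overline{a}_{ij}$, and change the nearest realization by setting
\begin{equation*}
a_{ij}^{l}=t+y_{i}-y_{j},
\qquad
a_{ji}^{l}=-a_{ij}^{l}.
\end{equation*}
The new value lies in its interval because $\ell_{e}\leq y_{j}-y_{i}\leq u_{e}$. Two changes could interfere only if they came from opposite arcs with the same $l$. The interval for $a_{ij}^{l}$ would then contain both numbers $y_{i}-y_{j}\pm t$, contrary to $r\leq t_{0}<t$. We thus obtain a realization in which all errors of $\bm{y}$ are at most $t$ and the cycle is tight. Lemma~\ref{L-tight}(i) completes the proof.
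\end{proof}

\subsection{Test for a Given Error and Ratio}

Given $t\geq t_{0}$ and $\Delta$, we want to know whether some admissible potential has $y_{p}-y_{q}\geq\Delta$. The answer is negative if $\Delta>d(q,p)$. Otherwise, the potentials
\begin{equation*}
g_{j}^{-}=\Delta-d(j,p),
\qquad
g_{j}^{+}=d(q,j)
\end{equation*}
satisfy $\bm{g}^{-}\leq\bm{g}^{+}$. Any potential with $y_{q}=0$ and $y_{p}\geq\Delta$ lies between them, and any vector between them has $y_{p}-y_{q}\geq\Delta$. Since adding a constant preserves admissibility, it suffices to look for an admissible potential between $\bm{g}^{-}$ and $\bm{g}^{+}$.

Consider a closed walk $v_{0},e_{1},v_{1},\ldots,e_{N},v_{N}=v_{0}$ that contains a comparison arc. A \emph{labeling} of this walk is a sequence of numbers $\xi_{0},\ldots,\xi_{N}=\xi_{0}$ such that
\begin{equation*}
g_{v_{s}}^{-}\leq\xi_{s}\leq g_{v_{s}}^{+},
\qquad
\xi_{s}\geq\xi_{s-1}+\ell_{e_{s}},
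\qquad
s=1,\ldots,N.
\end{equation*}
The labels need not be the values of a potential, since only consecutive labels are related. The next result shows that these local conditions are nevertheless sufficient.

\begin{lemma}
\label{L-walk}
An admissible potential between $\bm{g}^{-}$ and $\bm{g}^{+}$ exists if and only if some closed walk that contains a comparison arc has a labeling. This can be decided in $O(n^{4})$ operations.
\end{lemma}
\begin{proof}
The values of such a potential label its active cycle. Conversely, take a labeled walk, and let $T$ be the set of indices $s$ for which $e_{s}$ is a comparison arc. Define potentials $\bm{z}$ and $\bm{y}$ by
\begin{equation*}
z_{j}=\min_{s\in T}(\xi_{s}+d(v_{s},j)),
\qquad
y_{j}=\min\{z_{j},g_{j}^{+}\}.
\end{equation*}
As $\xi_{s}+d(v_{s},j)\geq g_{v_{s}}^{-}+d(v_{s},j)\geq g_{j}^{-}$, we have $\bm{g}^{-}\leq\bm{y}\leq\bm{g}^{+}$.

The inequality $z_{v_{s}}\leq\xi_{s}$ holds for $s\in T$. It propagates along the constraint arcs of the walk, for which $\ell_{e}=u_{e}$, and so holds for all $s$. Hence the set $Z=\{j:y_{j}=z_{j}\}$ contains all vertices of the walk.

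Take $j\in Z$, and choose $s\in T$ with $y_{j}=\xi_{s}+d(v_{s},j)$. Then
\begin{equation*}
y_{j}\leq y_{v_{s}}+d(v_{s},j)\leq\xi_{s}+d(v_{s},j)=y_{j}.
\end{equation*}
It follows that $y_{v_{s}}=\xi_{s}$, and that $\bm{y}$ changes by exactly $u_{e}$ along each arc $e$ of a shortest path from $v_{s}$ to $j$. These arcs are active. So is $e_{s}$, because
\begin{equation*}
y_{v_{s}}-y_{v_{s-1}}\geq\xi_{s}-\xi_{s-1}\geq\ell_{e_{s}}.
\end{equation*}

Thus every vertex of $Z$ is the end of an active walk that starts in $Z$ with a comparison arc. We trace such walks backwards until a starting vertex repeats. The result is a closed active walk with a comparison arc, and it contains a cycle through this arc. Therefore $\bm{y}$ is admissible.

By the equivalence just proved, we need only search for labeled walks with at most $n$ arcs. We can lower all labels by the same amount until one reaches its lower bound, and so may assume that $\xi_{0}=g_{v_{0}}^{-}$.

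For each starting vertex $v_{0}$ and each $s\leq n$, we compute the least label with which every vertex can be reached in $s$ steps, separately for walks with and without a comparison arc. An arc $e=(i,j)$ sends a label $\xi$ to $\max\{g_{j}^{-},\xi+\ell_{e}\}$, and the result is discarded if it exceeds $g_{j}^{+}$. This step is monotone in $\xi$, so least labels suffice. We accept if a walk with a comparison arc returns to $v_{0}$ with label $g_{v_{0}}^{-}$. The work is $O(n^{3})$ for the distances and $O(n^{3})$ for each starting vertex.
\end{proof}

\subsection{Calculation of the Range}

\begin{theorem}
\label{T-Algorithm}
For narrow problems on any fixed finite scale of positive rational numbers, the least and greatest elements of the max-ordering range $R_{pq}$ can be computed exactly in time polynomial in $m$ and $n$. On the scale $\{2^{i}:|i|\leq L\}$, where $L\geq1$, this takes $O(mn^{2}+n^{6}L\log(nL))$ arithmetic operations.
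\end{theorem}
\begin{proof}
By exchanging $p$ and $q$, it is enough to find the greatest element. Fix a cycle with a comparison arc, and consider the pairs $(\bm{y},t)$ such that $y_{q}=0$, $t\geq0$, the vector $\bm{y}$ is a potential, and the cycle is active. These conditions are linear, and imply $t\geq t_{0}$ by \eqref{E-nearest}. By Lemma~\ref{L-possible}, the union of these polyhedra over all cycles consists of the solutions with $y_{q}=0$ of all realizations, paired with their optimal errors.

A change of realization changes each error by at most $2r$, so $t\leq t_{0}+2r$. Moreover, a solution satisfies $|y_{j}-y_{q}|\leq t+|a_{qj}^{1}|$. The polyhedra are therefore bounded, and the maximum of $y_{p}$ is attained at a vertex of one of them.

A vertex is determined by $y_{q}=0$ and by equations of the form
\begin{equation*}
y_{j}-y_{i}=t-\alpha,
\qquad
y_{j}-y_{i}=-\alpha,
\qquad
t=0,
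\end{equation*}
where $\alpha$ is the logarithm of a scale value. The pairs $\{i,j\}$ in these equations form a connected graph on all alternatives, since otherwise a component could be shifted. A spanning tree expresses $\bm{y}$ in terms of $t$. One more equation determines $t$, and it either is $t=0$ or closes an undirected cycle with at most $n$ edges. Consequently,
\begin{equation}
t=\Sigma/\nu,
\qquad
y_{p}=\Sigma'+\mu t,
\label{E-candidates}
\end{equation}
where $\nu$ and $\mu$ are integers with $1\leq\nu\leq n$ and $|\mu|<n$, and each of $\Sigma,\Sigma'$ is a signed sum of at most $n$ logarithms of scale values.

For a fixed scale, \eqref{E-candidates} gives polynomially many candidates. We apply the test of Lemma~\ref{L-walk}, with $\Delta=y_{p}$, to all candidates with $t\geq t_{0}$. The largest accepted $\Delta$ is $\log\max R_{pq}$. After multiplication by $\nu$, all numbers in a test are integer combinations of logarithms of scale values, with polynomially bounded coefficients. They are compared exactly by comparing products of rational numbers.

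On the scale $\{2^{i}:|i|\leq L\}$, both numbers in \eqref{E-candidates} are multiples of $1/\nu$. Since $t_{0}\leq t\leq t_{0}+2L$, there are $O(n^{2}L)$ pairs $(\nu,t)$ to examine. Next, let $y_{i}$ be the largest sum of the numbers $\beta$ along a possibly empty path of constraint arcs from $i$. This vector is feasible and has entries in $[0,(n-1)L]$, so $t_{0}\leq nL$. We may therefore restrict the search to $|\Delta|\leq(n+3)L$. For each pair $(\nu,t)$, binary search over the multiples of $1/\nu$ takes $O(\log(nL))$ tests. Merging the criteria and finding $t_{0}$ takes $O(mn^{2}+n^{5})$ operations, and the stated bound follows.
\end{proof}

\section{Illustrative Example}
\label{S-Example}

The following problem shows why neither the ends of the intervals nor an interval Kleene star give the range. Consider four alternatives, no constraints, and the matrix
\begin{equation*}
\bm{C}_{1}
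=
\begin{pmatrix}
1&2^{s}&1/4&2\\
2^{-s}&1&4&2\\
4&1/4&1&2\\
1/2&1/2&1/2&1
\end{pmatrix},
\qquad
1\leq s\leq3.
\end{equation*}

The cycle $1\to2\to3\to1$ gives the lower bound $t=(s+4)/3$ on the error. With $y_{1}=0$, this cycle is tight when $y_{2}=(4-2s)/3$ and $y_{3}=(2-s)/3$. The remaining inequalities are
\begin{equation*}
-\min\Big\{\frac{s+7}{3},\ s+1,\ \frac{2s+5}{3}\Big\}
\leq y_{4}\leq
\min\Big\{\frac{s+1}{3},\ \frac{5-s}{3},\ 1\Big\}.
\end{equation*}
They are solvable, so $t$ is the optimal error. We have $r=1$ and $t_{0}=5/3$, and the problem is narrow. Its range is
\begin{equation*}
R_{41}=[2^{-10/3},2].
\end{equation*}

The upper end is attained only at the interior point $s=2$. In the algorithm, it corresponds to $t=2$ and $\Delta=1$, where $\bm{g}^{-}=(0,0,0,1)^{T}$, $\bm{g}^{+}=(0,1,1,1)^{T}$, and the above cycle is labeled by zeros.

The realizations $s=1$ and $s=3$ give only $x_{4}/x_{1}\leq2^{2/3}\approx1.59$, and so miss possible solutions. The Kleene star formed from the lower ends of all intervals and the largest error $7/3$ gives the valid but inexact bound $2^{4/3}\approx2.52$.

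\section{Conclusion}
\label{S-Conclusion}

We have examined which solutions of \cite{K2024} remain tractable when the judgments become intervals and the ranges of ratios of ratings are required. On a fixed finite rational scale, the complete max-ordering solution remains tractable as long as $r\leq t_{0}$. Unless $\mathrm{P}=\mathrm{NP}$, this condition cannot be relaxed by any constant factor on a scale containing $1/4,1/2,1,2,4$. Nor can the algorithm be extended to a Pareto principle, or to the best or worst differentiating solution, even for narrow problems on the Saaty scale.

In practice, the max-ordering range of a narrow problem provides an enclosure for the lexicographic max-ordering solutions and for the differentiating max-ordering solutions. The range for the first criterion alone, when that problem is narrow, does the same for lexicographic ordering. Our lower bounds show that these enclosures cannot in general be refined to exact ranges in polynomial time.

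Theorem~\ref{T-Pareto} concerns principles that depend only on the errors, and Theorem~\ref{T-BW} concerns two particular selections. We do not know whether some other rule that selects a single Pareto-optimal vector has tractable ranges for narrow problems.

\begin{thebibliography}{99}

\bibitem{AP1985}
E.~M. Arkin and C.~H. Papadimitriou.
On negative cycles in mixed graphs.
\emph{Oper. Res. Lett.}, 4:113--116, 1985.

\bibitem{BFLMS2008}
P.~Bouyer, U.~Fahrenberg, K.~G. Larsen, N.~Markey, and J.~Srba.
Infinite runs in weighted timed automata with energy constraints.
In \emph{Formal Modeling and Analysis of Timed Systems}, LNCS 5215, pages 33--47. Springer, 2008.

\bibitem{C2005}
K.~Cechl\'arov\'a.
Eigenvectors of interval matrices over max-plus algebra.
\emph{Discrete Appl. Math.}, 150:2--15, 2005.

\bibitem{CZ2002}
S.~Chanas and P.~Zieli\'nski.
The computational complexity of the criticality problems in a network with interval activity times.
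\emph{European J. Oper. Res.}, 136:541--550, 2002.

\bibitem{E2005}
M.~Ehrgott.
\emph{Multicriteria Optimization}.
Springer, 2nd edition, 2005.

\bibitem{GMO1976}
H.~N. Gabow, S.~N. Maheshwari, and L.~J. Osterweil.
On two problems in the generation of program test paths.
\emph{IEEE Trans. Software Eng.}, SE-2:227--231, 1976.

\bibitem{GH2019}
E.~Garajov\'a and M.~Hlad\'ik.
On the optimal solution set in interval linear programming.
\emph{Comput. Optim. Appl.}, 72:269--292, 2019.

\bibitem{HC2020}
M.~Hlad\'ik and M.~\v{C}ern\'y.
Weak and strong consistency of an interval comparison matrix.
In \emph{Integrated Uncertainty in Knowledge Modelling and Decision Making}, pages 15--25. Springer, 2020.

\bibitem{IPZ2001}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{J. Comput. System Sci.}, 63:512--530, 2001.

\bibitem{Krejci2018}
J.~Krej\v{c}\'i.
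\emph{Pairwise Comparison Matrices and their Fuzzy Extension}.
Springer, 2018.

\bibitem{K2024}
N.~Krivulin.
Application of tropical optimization for solving multicriteria problems of pairwise comparisons using log-Chebyshev approximation.
\emph{Internat. J. Approx. Reason.}, 169:109168, 2024. arXiv:2205.10969.

\bibitem{K2026}
N.~Krivulin.
Application of log-Chebyshev approximation and tropical algebra to multicriteria problems of pairwise comparisons.
arXiv:2601.17999, 2026.

\bibitem{KS2019}
N.~Krivulin and S.~Sergeev.
Tropical implementation of the Analytical Hierarchy Process decision method.
\emph{Fuzzy Sets and Systems}, 377:31--51, 2019. arXiv:1802.01989.

\bibitem{LS2001}
G.~L. Litvinov and A.~N. Sobolevski\u{\i}.
Idempotent interval analysis and optimization problems.
\emph{Reliab. Comput.}, 7:353--377, 2001. arXiv:math/0101080.

\bibitem{SV1987}
T.~L. Saaty and L.~G. Vargas.
Uncertainty and rank order in the analytic hierarchy process.
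\emph{European J. Oper. Res.}, 32:107--117, 1987.

\end{thebibliography}

\end{document}
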